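# The Cost of Sanitizing Backdoor Policies with Non-Orthogonal Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes are needed to sanitize a backdoor policy whose triggers are not orthogonal to the clean states. Clean states are integer vectors of norm at most $R$ in a subspace $E$, and episodes have length $H$. An adaptive adversary adds triggers from an unknown $k$-dimensional subspace that meets $E$ only at the origin. We give a black-box wrapper that restores the clean return with no assumption on the policy, the size of the triggers, or their angle to $E$. For $k\le H$ and $R\ge \mathrm{poly}(H)$, the optimal number of episodes is $R^{\Theta(H+k^2)}$. For $k=1$ and fixed $H$ it is $R^{4H+o(1)}$. Exponential dependence on the horizon is forced even by one fixed, perfectly detectable pattern used at most once per episode. It disappears if the defender can reset a clean simulator. Against triggers scheduled in advance, the cost is polynomial in all parameters.

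## 1 Motivation

A backdoor policy behaves well until an adversary adds a trigger to its observations [2]. Bharti, Zhang, Singla and Zhu [1] showed that such a policy can be repaired without retraining. They project each observation onto a safe subspace $E$ learned from clean episodes. Their guarantee requires every trigger to lie in $E^\perp$, and they leave the removal of this assumption open.

The assumption matters because the attacker designs the trigger. A generic trigger has a component in $E$. That component survives projection and can activate the backdoor on its own. Yet no information has been lost: if the trigger space $F$ meets $E$ only at the origin, projecting onto $E$ *along $F$* recovers the state exactly. A perfect wrapper exists, and the question is whether the defender can find it. Exhaustive search over $F$ is exponential in the dimension of the states.

We answer this question as follows.

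1. We give a wrapper that learns to remove such triggers during deployment. Given $E$, its cost does not depend on the dimension or on the number of actions (Theorem 1).
2. We prove matching lower bounds, valid for every defender (Theorems 2 and 3).
3. We show that simulator resets, or a trigger schedule fixed in advance, make the cost polynomial in the horizon (Theorem 1).

| Adversary | Defender's access | Episodes for constant accuracy |
|---|---|---|
| adaptive | clean episodes | $R^{\Theta(H+k^2)}$, for $k\le H$ and $R\ge\mathrm{poly}(H)$ |
| adaptive | clean episodes and resets | $\tilde O(H^2)\,R^{O(k^2)}$, and $\Omega(2^k)$ can be necessary |
| oblivious | clean episodes | $\tilde O(Hk^2R^2)$ |

The defense regresses the in-subspace part of the observations on their off-subspace part. An adaptive adversary can bias this regression by correlating triggers with states. The regression then also removes some of the states' natural variance. This *missing variance* confines the bias to $k$ directions, which leaves a list of candidates to be tested by their returns.

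The attack exploits the sequential nature of RL. The adversary finds the steps at which a triggered state could pass for a natural one, and it strikes at the *last* of them. The evidence of this selection then lies in the future of the episode, which the crashed agent never sees. A single trigger is therefore easy to remove from a one-step predictor and exponentially hard to remove from a policy.

## 2 Related Work

The closest work is [1], together with its application to radio networks in [3]. The guarantee in [3] again requires orthogonal triggers. Its experiments find that projection recovers at most 22.1% of the lost return when 36–67% of the trigger energy lies in $E^\perp$. Other attacks that evade projection appear in [4, 5]. Those of [5] lie inside $E$ and are outside our model. Empirical defenses use learned dynamics [6] or planning [7]. We know of no earlier guarantee of recovery, or lower bound for general defenders, for an unknown non-orthogonal trigger subspace in a general MDP.

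Provable backdoor mitigation and detection for one-step prediction are studied in [8, 9]. Secure state estimation [10] corrects sparse sensor attacks when the dynamics are known and linear.

Several of our tools have precedents. Backdoors are known to leave traces in covariance spectra [11]. Acting on familiar inputs and learning from unfamiliar ones is the principle of [12]. Observation attacks that imitate the clean distribution are studied in [13]. Hiding latent states behind random labels is a standard device in RL lower bounds [14], and resets are known to help in other RL problems [15]. Lemma 4 is the usual smoothing argument for discrete Gaussians [16].

## 3 A Formal Definition of Oblique Triggers

The environment is an episodic MDP with horizon $H$, states in $\mathbb R^D$, a finite action set, and unknown transition kernel $P$. The return of an episode lies in $[0,1]$. Kernels and policies may depend on the step.

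**Backdoor policy $\pi^\dagger$.** The defender has black-box access to a Markov policy $\pi^\dagger$. A *clean trajectory* is a run of $\pi^\dagger$ without triggers, and the states it can visit are *clean states*. Its expected return is $V^\dagger$. This is the optimal value if, as in [1], the attacker starts from an optimal policy.

**Assumption 1.** Clean states lie in a $d$-dimensional subspace $E$ and have norm at most $R$, where $R\ge2$.

**Assumption 2.** Clean states lie in $\mathbb Z^D$.

These assumptions model the regime of the experiments in [1], which use RAM bytes or images and discard only eigenvalues below $10^{-10}$. The theorem of [1] also allows states that are merely close to $E$, which we do not treat. Proposition 1 below replaces Assumption 2 by conditions suited to continuous states.

**Oblique trigger function.** At step $t$ of a deployment episode, the adversary picks a trigger $f_t$. The defender sees $o_t=s_t+f_t$ and picks an action $a_t$. The reward and the next state are generated from $(s_t,a_t)$, and the defender sees the reward.

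**Assumption 3.** All triggers lie in a subspace $F$, unknown to the defender, with $\dim F\le k$ and $F\cap E=\{0\}$.

Without the last condition, the adversary may be able to give the same observation to two clean states that need different actions. An *adaptive* adversary chooses $f_t$ from the current state, the whole past including earlier episodes, and private randomness. An *oblivious* adversary fixes all triggers of all episodes in advance.

As an example, let $H=1$ and $s=(x,0)$ with $x$ uniform on $\{\pm1\}$, and let the correct action be $x$. If $F=\mathrm{span}(1,1)$, the adversary can show $(0,-x)$. If $F=\mathrm{span}(1,-1)$, it can show $(0,x)$. Projection returns $0$ in both cases. The observations have the same law but must be decoded in opposite ways, so the defender has to use rewards.

**Goal of the defender.** The defender knows $E,R,H,k$ and may run episodes in the clean environment. It *has resets* if it can also sample from $P(\cdot\mid s,a)$ at a step and pair of its choice. It plays $T$ deployment episodes with returns $G_1,\dots,G_T$. It attains accuracy $\epsilon$ at *cost* $N$ if
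$$\mathbb E\sum_{i=1}^T G_i\ \ge\ T(V^\dagger-\epsilon)-N .$$

Let $T^*(R,H,k)$ be the least $T$ for which some defender, using at most $T$ clean episodes and no resets, has expected average return at least $V^\dagger-1/4$. This must hold on every instance satisfying Assumptions 1–3, against every adaptive adversary.

## 4 Sanitization Algorithm and Guarantees

A *guess* is a subspace $K$ with $K\cap E=\{0\}$. It is *true* if $K\subseteq F$. Given $K$, every observation decomposes uniquely as
$$o=y+v+z,\qquad y\in E,\quad v\in K,\quad z\in(E+K)^\perp .$$
The wrapper $\pi_K$ plays $\pi^\dagger(y)$. We call $o$ *familiar* if $z=0$. In episode $i$, let $\tau_i$ be the first unfamiliar step, with $\tau_i=H+1$ if there is none. For a batch of episodes, put
$$m_t=\#\{i:\tau_i=t\},\qquad q_t=\#\{i:\tau_i<t\}.$$

Fix $\epsilon\in(0,1)$ and set
$$\iota=\ln\frac{100TH}{\epsilon},\quad \Lambda=32kR^2,\quad n=\Big\lceil\frac{576\,\iota\,(1+\Lambda)^{2H}}{\epsilon^2}\Big\rceil,\quad n_0=\Big\lceil\frac{32\iota}{\epsilon^2}\Big\rceil,\quad w=6\sqrt{n\iota}.$$

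> **Algorithm 1: Sanitization by missing variance**
>
> **Calibration.** Run $n$ clean episodes of $\pi^\dagger$, with states $s'_{i,t}$ and average return $\hat V$. Put $\Gamma_t=\sum_i s'_{i,t}s_{i,t}'^{\top}$. Start a stack holding the guess $\{0\}$.
>
> **Deployment.** Repeat the following, acting arbitrarily if the stack is empty.
>
> 1. Let $K$ be the top guess. Run $\pi_K$ for a batch of $n$ episodes, or $n_0$ episodes if $\dim K=k$.
> 2. If the average return is at least $\hat V-\epsilon/2$, the batch *passes* and $K$ is kept. Otherwise pop $K$, and expand it if $\dim K<k$.
>
> **Expansion.**
>
> 3. Find $t\le H$ with $m_t\ge\Lambda(q_t+w)$. If there is none, end the expansion.
> 4. Let $Y,Z$ have rows $y_{i,t},z_{i,t}$ for the episodes with $\tau_i\ge t$. Let $\Pi$ be the orthogonal projector onto the column space of $Z$, and let $r$ be its rank. If $r>k-\dim K$, end the expansion.
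> 5. Let $U$ be the span of the top $r$ eigenvectors of $\Gamma_t-Y^\top(I-\Pi)Y$.
> 6. Among episodes with $\tau_i=t$, choose $i$ minimizing $\Pi_{ii}$. Put $A=Y^\top(I-\Pi)e_i+U$.
> 7. For each $x\in E\cap\mathbb Z^D$ with $\|x\|\le R$ and $\mathrm{dist}(x,A)\le1/4$, push $K+\mathrm{span}(o_{i,t}-x)$.

Each pushed space is a guess, because $o_{i,t}\notin E+K$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $b=k(k+1)/2$. For every $T$, accuracy $\epsilon$ is attainable at the following costs $N$, using at most $N$ clean episodes.*

*(a) Against an adaptive adversary, Algorithm 1 has*
$$N=O\big(\iota\,\epsilon^{-2}(33kR^2)^{2H}(4R)^{b-1}\big).$$

*(b) Against an adaptive adversary, a defender making at most $N$ resets has*
$$N=O\big(\iota\,\epsilon^{-2}H^2k^2R^4(4R)^{b-1}\big).$$

*(c) Against an oblivious adversary, a defender that ignores rewards has*
$$N=O\big(\iota\,\epsilon^{-1}Hk^2R^2\big).$$

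Some comments on the statement:

- It needs no Lipschitz constant, eigengap, trigger bound or angle bound.
- The first wrapper $\pi_{\{0\}}$ is the projection defense of [1]. If all triggers lie in $E^\perp$, then with high probability it is never replaced, whatever their dimension.
- The defender need not know $E$. It can use the span $\hat E$ of the states in $n_E=\lceil dT/\epsilon\rceil$ further clean episodes. Among $n_E+1$ clean trajectories, at most $d$ leave the span of the others. By symmetry, $T$ fresh clean trajectories all stay in $\hat E$ with probability at least $1-\epsilon$. The proof uses membership in $E$ only for $T$ such trajectories, so the accuracy becomes $2\epsilon$.

The proof rests on a deterministic fact, which allows arbitrary dependence between triggers and states.

**Lemma 1 (missing variance).** *Let $Y=S+ZM^\top$, and let $\Pi$ be the projector onto the column space of $Z$, with rank $r$. Let $\Gamma$ be symmetric with $\|\Gamma-S^\top S\|_2\le\eta$. Let $U$ be spanned by the top $r$ eigenvectors of $\Gamma-Y^\top(I-\Pi)Y$. Then every row $s_i$ of $S$ satisfies*
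$$\mathrm{dist}\big(s_i,\ Y^\top(I-\Pi)e_i+U\big)\le\sqrt{2\eta\,\Pi_{ii}} .$$

**Proof.** Since $(I-\Pi)Z=0$, we have $(I-\Pi)Y=(I-\Pi)S$. Hence
$$\Gamma-Y^\top(I-\Pi)Y=S^\top\Pi S+(\Gamma-S^\top S).$$
The matrix $S^\top\Pi S$ is positive semidefinite of rank at most $r$. By Weyl's inequality, all eigenvalues of the left side after the first $r$ are at most $\eta$. Thus $\|\Pi Su\|^2\le2\eta$ for every unit vector $u\perp U$. Finally, $s_i-Y^\top(I-\Pi)e_i=S^\top\Pi e_i$, and
$$|u^\top S^\top\Pi e_i|\le\|\Pi Su\|\,\|\Pi e_i\|\le\sqrt{2\eta\,\Pi_{ii}}.\qquad\square$$

**Proof of Theorem 1.**

*True guesses.* Let $K\subseteq F$. The map sending $f\in F$ to its $z$-part has kernel $F\cap(E+K)=K$. The $y$-part of $f$ also vanishes on $K$, so it is a linear function of the $z$-part. Therefore, for $s\in E$ and $f\in F$, the observation $s+f$ satisfies
$$y=s+Mz,\tag{1}$$
where $M$ is a fixed linear map and $z$ lies in a fixed space of dimension at most $k-\dim K$. In particular, familiar observations are decoded exactly.

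For each deployment episode, draw an independent clean trajectory $(s^*_{i,t},a^*_{i,t})_{t\le H}$ with return $G_i^*$. Let the episode follow it for as long as the wrapper's action distribution equals $\pi^\dagger(s_t)$, and use fresh randomness afterwards. This coupling preserves the law of the interaction. Under a true guess, (1) gives
$$s_{i,t}=s^*_{i,t}\ \text{ for } t\le\min(\tau_i,H),\qquad G_i=G^*_i\ \text{ if }\tau_i=H+1.\tag{2}$$

*Part (a).* Let $\Sigma_t=\mathbb E[s^*_ts_t^{*\top}]$. Consider the calibration sample and every window of consecutive starred trajectories. We require that:

- for each sample or window of length $n$ and each $t$, the sum of the matrices $s_ts_t^\top$ is within $R^2w/2$ of $n\Sigma_t$ in Frobenius norm;
- for each sample or window of length $n$ or $n_0$, the average return is within $\epsilon/8$ of $V^\dagger$.

There are at most $5TH$ requirements. Each fails with probability at most $2e^{-\iota}$, by Lemma 2 with increments bounded by $2R^2$ or by Hoeffding's inequality. So all hold with probability at least $1-\epsilon/10$. Assume that they do.

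We claim that *whenever a true guess is popped, a true guess is pushed.* By (2), a batch of a true guess passes if at most an $\epsilon/4$ fraction of its episodes contain an unfamiliar step. A true guess of dimension $k$ equals $F$ and always passes. So a popped true guess has $\dim K<k$ and $q_{H+1}>\epsilon n/4$.

If step 3 found no $t$, then $q_{t+1}+w<(1+\Lambda)(q_t+w)$ for every $t$. Since $q_1=0$, this gives
$$q_{H+1}<(1+\Lambda)^Hw\le\epsilon n/4,$$
a contradiction. So step 3 succeeds, and by (1) the rank test in step 4 also succeeds.

Let $S$ hold the true states at step $t$ of the episodes with $\tau_i\ge t$. By (2), these are the starred states of the batch with $q_t$ of them omitted. Therefore
$$\|\Gamma_t-S^\top S\|_2\le R^2(q_t+w).$$
Since $\operatorname{tr}\Pi\le k$, the episode chosen in step 6 has $\Pi_{ii}\le k/m_t$. Lemma 1 gives
$$\mathrm{dist}(s_{i,t},A)^2\le\frac{2kR^2(q_t+w)}{m_t}\le\frac{2kR^2}{\Lambda}=\frac1{16}.\tag{3}$$
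Thus $x=s_{i,t}$ occurs in step 7, and the true guess $K+\mathrm{span}(f_{i,t})$ is pushed. This proves the claim, so the stack is never empty.

Next we count guesses. Two distinct points $x$ in step 7 are at distance at least $1$, and their components orthogonal to $U$ differ by at most $1/2$. Their projections onto $U$ are therefore $\sqrt3/2$-separated and have norm at most $R$. By a volume bound there are at most
$$(1+4R/\sqrt3)^r\le(4R)^{k-\dim K}$$
of them. So the algorithm creates at most $2(4R)^{b-1}$ guesses of dimension below $k$, and at most $(4R)^b$ of dimension $k$.

Each guess fails at most once, and $n_0\le n/(4R)$. The failed batches and one final unfinished batch thus contain at most $N=4(4R)^{b-1}n$ episodes. Every other batch has average return at least $V^\dagger-5\epsilon/8$. The exceptional event costs at most $\epsilon T/10$ in expectation, which proves (a).

*Part (b).* Take $n=\lceil576\,\iota H^2\Lambda^2/\epsilon^2\rceil$, and in step 3 ask only for $m_t\ge\Lambda w$. Such a $t$ exists whenever $q_{H+1}>\epsilon n/4$, because $H\Lambda w\le\epsilon n/4$.

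For each episode with $\tau_i\ge t$, reset the simulator to the decoded state and the action at step $t-1$, and draw a successor $\tilde s_{i,t}$. For $t=1$, draw an initial state. Replace $\Gamma_t$ by $\sum_{\tau_i\ge t}\tilde s_{i,t}\tilde s_{i,t}^\top$.

For the analysis, draw $\tilde s_{i,t}\sim P(\cdot\mid s^*_{i,t-1},a^*_{i,t-1})$ for every episode and step. By (2), these draws can serve as the simulator's answers under a true guess. The event $\tau_i\ge t$ is determined before step $t$. So for fixed $t$, the matrices
$$\mathbf 1\{\tau_i\ge t\}\big(\tilde s_{i,t}\tilde s_{i,t}^\top-s^*_{i,t}s_{i,t}^{*\top}\big)$$
are martingale differences in $i$, of Frobenius norm at most $2R^2$. By Lemma 2, we may replace the first requirement in (a) by the requirement that their sum over each window of length $n$ has norm at most $R^2w$. Lemma 1 then applies with $\eta=R^2w$, and the distance in (3) is again at most $1/4$. The rest is unchanged.

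*Part (c).* Take $n=\lceil2H\Lambda\iota/\epsilon\rceil$ and keep a single guess, initially $\{0\}$. After each batch of $n$ episodes, check whether some $m_t\ge\Lambda\iota$. If so, form $\Pi$ and choose $i$ as in steps 4 and 6, breaking all ties by index. Round
$$\hat x=y_{i,t}-\sum_l\Pi_{il}\,(y_{l,t}-s'_{l,t})$$
to the nearest integer vector $x$, and add $o_{i,t}-x$ to $K$.

Consider the ideal run in which each update adds the actual trigger $f_{i,t}$. Its guesses, steps, projectors and chosen episodes are functions of the triggers alone, so they are fixed in advance. While the actual run agrees with it, (1) and (2) give
$$\hat x-s^*_{i,t}=\sum_l\Pi_{il}\,(s'_{l,t}-s^*_{l,t}).$$
The summands are independent and centered, with norms at most $2R|\Pi_{il}|$. Also $\sum_l\Pi_{il}^2=\Pi_{ii}\le k/(\Lambda\iota)$. By Lemma 2, the sum has norm below $1/2$ except with probability $2e^{-\iota}$.

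There are at most $\min(k,T)$ updates, so the two runs agree throughout with probability at least $1-\epsilon/50$. In a complete batch without an update, fewer than $H\Lambda\iota\le\epsilon n/2$ episodes contain an unfamiliar step. Hence $G_i=G_i^*$ in all but $\epsilon T/2+(k+1)n$ episodes. This proves (c). $\square$

**Computational complexity.** In exact arithmetic, applying a wrapper takes $O(D^2)$ operations per step. An expansion takes $O(nD^2+D^3)$ operations, plus the enumeration in step 7. For the latter, round the $O(R)^r$ points of a grid of covering radius $1/5$ in the relevant ball of $A$. The defender in (c) runs in polynomial time.

**Continuous states.** The same method applies without Assumption 2 if the policy has a margin. The proof is in the Appendix.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold. Suppose also that, for known $\vartheta\in(0,1]$, $B$ and $0<\rho\le\min(R,B)$:*

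- *$\pi^\dagger(x)=\pi^\dagger(s)$ whenever $s$ is clean and $\|x-s\|\le\rho$;*
- *all triggers have norm at most $B$;*
- *$\|\mathrm{Proj}_{E^\perp}f\|\ge\vartheta\|f\|$ for all $f\in F$.*

*Put $\kappa=8kRB/(\vartheta\rho^2)$. Then accuracy $\epsilon$ is attainable against an adaptive adversary at cost $\iota\,\epsilon^{-2}\kappa^{O(H+k^2)}$.*

If a policy is $L$-Lipschitz as in [1] and deterministic on clean states, then playing its most likely action gives the first condition for any $\rho<1/L$.

## 5 Lower Bounds

In this section the defender is arbitrary. It knows $E$ and all of $\pi^\dagger$, and it has unlimited computation. It may interleave $T$ clean episodes, played with any policies, with its $T$ deployment episodes. It has no resets.

We describe the hard instances as *scripted games*. Each episode draws a fresh script $(x_t,f_t)_{t\le h}$, where $h\le H$, $x_t\in\mathbb Z^p$ and $f_t\in\mathbb R^p\times\mathbb R^k$. The defender sees $(x_t,0)$ in a clean episode and $(x_t,0)+f_t$ in deployment. The correct action is a known function of $(t,x_t)$. Certain steps, including the last, are *checkpoints*. After a checkpoint, the episode ends if any mistake has been made. The return is $1$ if there was no mistake and $0$ otherwise.

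Lemma 3 turns a scripted game into an MDP with deterministic transitions, in which the trigger is a function of the current state. An adversary that reads the future of a script is thus simply one that knows the dynamics.

### 5.1 Dependence on the horizon

**Theorem 2.** *Let $m=\lceil4H\log_2R\rceil+10$, and suppose that*
$$1\le T\le\Big(\frac{R}{600\,m^{5/2}}\Big)^{4H}.$$
*For every defender there is an instance satisfying Assumptions 1–3, with $k=1$, $D=O(m)$ and $V^\dagger=1$, on which its expected average return is below $0.55$. Actions are $m$-bit strings. The adversary triggers at most once per episode, adding $v$ or $-v$ for a fixed vector $v\notin E$.*

*If it may add only $+v$, the same holds with exponent $2H$ in place of $4H$.*

**Proof.** Put $\sigma=R/(6m^{3/2})$. In the signed case let $\mathcal C=\{\pm1\}$ and $\delta=m^2/\sigma^2$. In the other case let $\mathcal C=\{1\}$ and $\delta=2m/\sigma$. The hypothesis gives
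$$T\delta^{2H}\le1/2500,\qquad T\le2^{m-10}.\tag{4}$$

*The game.* The states $x_1,\dots,x_H$ are independent, with law
$$\nu(x)\ \propto\ \prod_{j=1}^m\frac1{\cosh(x_j/\sigma)},\qquad x\in\mathbb Z^m.$$
The correct action is $x_t\bmod2$, and every step is a checkpoint. Draw $\theta$ uniformly from $\{0,1\}^m$, once for all episodes, and let $v=(\theta,1)$. Define
$$h_\theta(x)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\frac{\nu(x+c\theta)}{\nu(x)} .$$

We claim that $|\ln h_\theta|\le\delta/2$ everywhere. The function $\ln\cosh$ has first derivative in $[-1,1]$ and second derivative in $[0,1]$. The first fact settles the case $\mathcal C=\{1\}$. In the signed case, Taylor's theorem gives
$$\ln\frac{\nu(x+c\theta)}{\nu(x)}=-cg-e_c,\qquad|g|\le\frac m\sigma,\qquad0\le e_c\le\frac m{2\sigma^2},$$
where $g$ does not depend on $c$. So $e^{-m/(2\sigma^2)}\le h_\theta\le\cosh g\le e^{m^2/(2\sigma^2)}$, as claimed.

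*The adversary.* Put $\alpha=e^{-\delta/2}$. With probability $1/2$, the script contains no trigger. Otherwise the steps are marked independently: step $t$ receives mark $c\in\mathcal C$ with probability
$$\frac{\alpha}{|\mathcal C|}\cdot\frac{\nu(x_t+c\theta)}{\nu(x_t)} .$$
The total marking probability is $\alpha h_\theta(x_t)$. It lies in $[1-\delta,1]$ and has mean $\alpha$. The trigger $cv$ is added at the **last** marked step only, where $c$ is that step's mark. If no step is marked, there is no trigger.

*What the defender can see.* The *view* of a deployment script is its sequence of observations up to and including the trigger, or the whole sequence if there is none. Let $Q_\theta$ be its law. A view ending with the triggered observation $(y,c)$ at step $t$ has probability
$$\frac12\prod_{u<t}\nu(x_u)\cdot\frac{\alpha\,\nu(y)}{|\mathcal C|}\cdot(1-\alpha)^{H-t}.$$
This does not depend on $\theta$. An untriggered view has probability
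$$\frac12\prod_{t\le H}\nu(x_t)\cdot\Big(1+\prod_{t\le H}\big(1-\alpha h_\theta(x_t)\big)\Big),$$
and the last product lies in $[0,\delta^H]$. Hence $\chi^2(Q_\theta\|Q_0)\le\delta^{2H}/2$. Using $\mathrm{KL}\le\chi^2$, Pinsker's inequality and (4), we get
$$\mathrm{TV}\big(Q_\theta^{\otimes T},Q_0^{\otimes T}\big)\le\tfrac12\sqrt{T\delta^{2H}}\le0.01.\tag{5}$$

*Surviving a trigger requires guessing $\theta$.* At a triggered observation $(y,c)$, the action $a$ is correct exactly when $a+y\equiv\theta\pmod2$. Call this a *hit*.

Modify the game so that every triggered step is scored as a mistake. The two games agree up to the first hit. In the modified game, the defender produces at most $T$ values $a+y\bmod2$. They are a function of the views, the clean observations and its own coins, and this function does not involve $\theta$.

If the views were drawn from $Q_0$, these values would include $\theta$ with probability at most $T2^{-m}\le0.001$. By (5), a hit ever occurs with probability at most $0.011$. Without a hit, only untriggered scripts can earn a return. The expected average return is therefore at most
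$$\tfrac12(1+\delta^H)+0.011\le0.521 .$$

*Passing to an MDP.* From $e^{-|u|}\le1/\cosh u\le2e^{-|u|}$, each coordinate under $\nu$ exceeds $3m\sigma$ in absolute value with probability at most $4e^{-3m}$. A script thus contains a state of norm above $3m^{3/2}\sigma=R/2$ with probability $\beta\le4Hme^{-3m}$, and $2T\beta\le0.001$. Lemma 3 applies with $\ell\le3m$ and changes the average return by at most $0.011$. Some instance in the resulting distribution has the stated property. $\square$

Every trigger in this construction is detected with certainty, since its last coordinate is nonzero. Rescaling that coordinate does not affect the proof, so the trigger can be arbitrarily close to orthogonal.

The instances have bounded triggers, and their policy can be made $4$-Lipschitz in the sense of [1]. At a point $x$ within distance $1/2$ of an integer point $s$, play the action of $s$ with probability $1-2\|x-s\|$. In all remaining cases, play a default action.

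A large action set is not the source of the difficulty.

**Corollary 1.** *With two actions, one fixed trigger pattern, and $R,D\le\mathrm{poly}(H)$, reaching average return $V^\dagger-1/4$ can require $2^{\Omega(\sqrt H)}$ episodes. With resets, $\mathrm{poly}(H)$ episodes suffice.*

**Proof.** Take the game with $\mathcal C=\{1\}$, horizon $h$ and $R=h^6$. Then $m=O(h\log h)$, and for large $h$ the hypothesis of Theorem 2 holds for all $T\le h^{2h}$.

Repeat each step and its trigger $m$ times. At the $j$th repetition ask for bit $j$ of the action, and make only the last repetition a checkpoint. No information arrives during the repetitions, so the proof applies unchanged. The new horizon is $hm=O(h^2\log h)$, which gives the lower bound. The last claim is Theorem 1(b). $\square$

### 5.2 Dependence on the trigger dimension

**Theorem 3.** *Let $H\ge k\ge64$, $R\ge k^8$ and $T\le R^{k^2/1024}$. For every defender there is an instance satisfying Assumptions 1–3, with $D=O(k^2\log R)$ and $V^\dagger=1$, on which its expected average return is below $0.1$.*

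**Proof.** Let $p=\lfloor k/4\rfloor$ and $q=\lfloor(R/2)^{1/7}\rfloor$. Then $q\ge R^{1/8}\ge k$ and $T\le q^{k^2/128}$.

There are $q^{pk}$ matrices $M\in\{0,\dots,q-1\}^{p\times k}$. Each entry of $MM^\top$ takes at most $q^3$ values, so there are at most $q^{3p^2}\le q^{3pk/4}$ Gram matrices. Fix a family $\mathcal F$ of at least $q^{pk/4}$ matrices with a common Gram matrix, and draw $M$ uniformly from it.

Let $\mathcal G_\sigma$ be the law on $\mathbb Z$ proportional to $e^{-\pi j^2/\sigma^2}$. A script has $k$ independent steps. At each, draw $y_t\sim\mathcal G_{q^4}^{\otimes p}$ and $z_t\sim\mathcal G_{q^2}^{\otimes k}$ independently, and set
$$x_t=y_t-Mz_t,\qquad f_t=(Mz_t,z_t).$$
Actions are the integer vectors of norm at most $R$, and the correct action is $x_t$. Only the last step is a checkpoint.

The deployment observations are $(y_t,z_t)$, whose law does not depend on $M$. By Lemma 4, the law of a clean observation is within $3e^{-q^4}$ in total variation of a law common to all of $\mathcal F$.

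Modify the game by using this common law in clean episodes and reporting return $0$ for every deployment episode. Except with probability $3Tke^{-q^4}$, the two games agree up to the first successful deployment episode. In the modified game, the transcript is independent of $M$.

A deployment episode is successful only if $Mz_t=y_t-a_t$ for all $t\le k$. There are two cases.

*The $z_t$ span at least $7k/8$ dimensions.* Then each row of a solution $M$ is determined by at most $k/8$ of its entries. The solutions form at most a $q^{pk/8}/q^{pk/4}\le q^{-k^2/64}$ fraction of $\mathcal F$.

*They span fewer than $7k/8$ dimensions.* Then more than $k/8$ of the $z_t$ lie in the span of their predecessors, and each such span has codimension above $k/8$. In a subspace of codimension $j$, some $j$ coordinates are determined by the others. By Lemma 4, such a subspace has probability at most $q^{-2j}$. A union bound over sets of steps shows that this case has probability at most $2^kq^{-k^2/32}\le q^{-k^2/64}$.

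So some deployment episode succeeds with probability at most
$$2Tq^{-k^2/64}+3Tke^{-q^4}<0.01 .$$

By Lemma 4 again, except with probability $\beta\le4k^2e^{-\pi q^4}$, all coordinates of the $y_t$ in a script are at most $q^6$ in absolute value and all those of the $z_t$ are at most $q^4$. Then $\|x_t\|\le2\sqrt p\,q^6\le R/2$. Since $2T\beta<0.01$, Lemma 3 completes the proof. $\square$

Some exponential dependence on $k$ remains even when the MDP is known, and hence with resets. Let $H=1$, let $x$ be uniform on $\{\pm1\}^k$, and let the correct action be $x$. For a secret diagonal sign matrix $\Theta$, add the trigger $(-x,\Theta x)$ to $(x,0)$. The observation is independent of $\Theta$, and each action tests one value of $\Theta$. So $\Omega(2^k)$ episodes are needed.

### 5.3 The optimal cost

**Corollary 2.** *There is an absolute constant $C$ such that, for $1\le k\le H$ and $R\ge(2H)^C$,*
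$$T^*(R,H,k)=R^{\Theta(H+k^2)} .$$
*For each fixed $H$, as $R\to\infty$,*
$$T^*(R,H,1)=R^{4H+o(1)} .$$

**Proof.** Apply Theorem 1(a) with $\epsilon=1/8$ and $T\ge8N$. It gives $T^*=O(X\log X)$ for $X=(33kR^2)^{2H}(4R)^{b-1}$, which proves both upper bounds.

Theorem 2 gives $T^*\ge R^{4H-o(1)}$ for fixed $H$. It also gives $T^*\ge R^{2H}$ once $C$ is large enough that $600m^{5/2}\le\sqrt R$. Theorem 3 gives $T^*\ge R^{k^2/1024}$ for $k\ge64$, and for $k<64$ we have $k^2=O(H)$. $\square$

## 6 Conclusion

A backdoor policy can be sanitized without the orthogonality assumption of [1], and the optimal cost of doing so is $R^{\Theta(H+k^2)}$ episodes in the range of Corollary 2. Test runs in a clean environment can be exponentially less useful than a resettable simulator, even against a single trigger that is always detected.

We have not determined the optimal dependence on $k$ with resets or when $k>H$, nor the optimal dependence on $H$ for two actions. Our upper bounds also require clean states to lie exactly in a subspace.

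## Appendix

**Lemma 2 (Pinelis [17, Theorem 3.5]).** *If $\xi_1,\dots,\xi_n$ are martingale differences in a Hilbert space with $\|\xi_i\|\le b_i$ almost surely, then for $u>0$,*
$$\Pr\Big[\Big\|\sum_i\xi_i\Big\|\ge u\Big]\le2\exp\Big(-\frac{u^2}{2\sum_ib_i^2}\Big).$$

**Lemma 3 (from scripts to MDPs).** *Consider a scripted game with $h\le H$ steps. Suppose its triggers lie in a subspace of dimension at most $k$ that meets $\mathbb R^p\times\{0\}$ only at the origin. Let $\beta=\Pr[\max_t\|x_t\|>R/2]$, and suppose that $\ell=\lceil\log_2(401hT^2)\rceil\le R^2/4$.*

*Then there is a random instance satisfying Assumptions 1–3, with $D=p+k+\ell$ and $V^\dagger=1$, on which any defender playing at most $2T$ episodes can be simulated in the scripted game up to total variation $0.01+2T\beta$. The subspace $E$, the policy $\pi^\dagger$ and the simulation do not depend on the law of the scripts.*

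**Proof.** Draw $J=200T^2$ independent scripts $(x^j_t,f^j_t)_t$. Replace any script containing an $x_t$ of norm above $R/2$ by the all-zero script. Draw a uniformly random injection
$$\mathrm{tag}:[J]\times[h]\times\{0,1\}\to\{0,1\}^\ell\setminus\{0\}.$$
The states are the vectors $(x^j_t,0,\mathrm{tag}(j,t,e))$, where $e$ records whether a mistake has been made, together with the origin as an absorbing state.

An episode starts with uniform $j$, $t=1$ and $e=0$. Transitions and rewards follow the rules of the game. The adversary reads $(j,t)$ from the tag and adds $(f^j_t,0)$. The policy $\pi^\dagger$ plays the correct action for the first block of its input. With $E=\mathbb R^p\times\{0\}\times\mathbb R^\ell$, Assumptions 1–3 hold and $V^\dagger=1$.

The episodes use distinct indices $j$ except with probability $\binom{2T}2/J\le0.01$. Given distinct indices, their scripts are independent and no triple $(j,t,e)$ is visited twice. Each new tag is then uniform among the unused labels, whatever the scripts and mistakes are. A player of the scripted game can therefore generate the tags itself. Replacing the out-of-range scripts accounts for the remaining $2T\beta$. $\square$

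**Lemma 4 (discrete Gaussians).** *Every atom of $\mathcal G_\sigma$ has mass at most $1/\sigma$, and $\Pr_{j\sim\mathcal G_\sigma}[|j|\ge u\sigma]\le2e^{-\pi u^2}$. In the proof of Theorem 3, the law of $x=y-Mz$ is within $3e^{-q^4}$ in total variation of a law that depends only on $MM^\top$.*

**Proof.** For a positive definite $j\times j$ matrix $W$, Poisson summation gives
$$\sum_{z\in\mathbb Z^j}e^{-\pi(z-a)^\top W(z-a)}=(\det W)^{-1/2}\sum_{v\in\mathbb Z^j}e^{-\pi v^\top W^{-1}v}\cos(2\pi v^\top a).\tag{6}$$
In one dimension with $W=\sigma^{-2}$, this sum is largest at $a=0$, where it is at least $\sigma$. This bounds the atoms. Completing the square, it also bounds the moment generating function at $\lambda$ by $e^{\lambda^2\sigma^2/(4\pi)}$, which gives the tail bound.

The probability of a value $x$ is proportional to
$$\sum_z e^{-\pi(\|x+Mz\|^2/q^8+\|z\|^2/q^4)}=e^{-\pi x^\top(q^8I+q^4MM^\top)^{-1}x}\sum_ze^{-\pi(z-a_x)^\top W(z-a_x)},$$
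for some vector $a_x$ and $W=q^{-8}M^\top M+q^{-4}I$. Since $\|M\|_2\le kq\le q^2$, we have $W^{-1}\succeq q^4I/2$.

By (6), the last sum equals $(\det W)^{-1/2}(1+\gamma_x)$, where
$$|\gamma_x|\le\big(1+3e^{-\pi q^4/2}\big)^k-1\le e^{-q^4}.$$
Normalizing proves the claim. $\square$

**Proof of Proposition 1.** Write $y=\mathrm{Proj}_Eo$ and $z=\mathrm{Proj}_{E^\perp}o$. At a clean state we have $y=s+Mz$ and $\|z\|\le B$. Here $z$ lies in $F'=\mathrm{Proj}_{E^\perp}F$, and $M$ has norm at most $1/\vartheta$ on $F'$. Put
$$g=\frac{\sqrt{8k}\,B}{\vartheta\rho},\qquad\lambda=\frac{\vartheta\rho}{2g},\qquad\zeta=\frac{\rho}{2g\sqrt{2k}}=\frac R\kappa .$$

A guess is now a list of $j<2k$ pairs $(z_l,v_l)$, initially empty. Let $W=\lambda^2I+\sum_lz_lz_l^\top$. An observation is familiar if $z^\top W^{-1}z\le g^2$. The wrapper decodes it as $y-\sum_la_lv_l$, where $a_l=z_l^\top W^{-1}z$. A guess is true if each $z_l$ comes from a trigger, was unfamiliar given its predecessors, and has $\|v_l-Mz_l\|\le\zeta$.

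*Familiar observations are handled correctly.* With $e=\lambda^2W^{-1}z$, we have
$$z=e+\sum_la_lz_l,\qquad\frac{\|e\|^2}{\lambda^2}+\sum_la_l^2=z^\top W^{-1}z\le g^2 .$$
Under a true guess, $e\in F'$. The decoding error is then at most $\lambda g/\vartheta+\sqrt{2k}\,g\zeta=\rho$, so (2) holds.

*True guesses have bounded length.* Each unfamiliar vector multiplies the determinant of $W/\lambda^2$ on $F'$ by more than $1+g^2$. After $2k$ such vectors we would have
$$(1+g^2)^{2k}<(1+2kB^2/\lambda^2)^k=(1+g^4)^k,$$
which is false. So a true guess of length $2k-1$ meets no unfamiliar observation.

*The search.* Run Algorithm 1 with $\Lambda=8k\kappa^2$ and all batches of length $n$. Expand only guesses shorter than $2k-1$, and use the rank test $r\le k$.

For a true guess, the calculation in (3) gives $\mathrm{dist}(s_{i,t},A)\le\zeta/2$. The projection of $s_{i,t}$ onto $A$ lies in the radius-$R$ ball of $A$ centered at the point of $A$ nearest the origin. Take a $\zeta/2$-net of this ball with at most $(1+4\kappa)^k$ points. For each net point $x$, push the guess extended by $(z_{i,t},\,y_{i,t}-x)$. One of these extensions is true.

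There are $\kappa^{O(k^2)}$ guesses in total, and $n=\iota\,\epsilon^{-2}\kappa^{O(H)}$. The rest of the proof of Theorem 1(a) applies unchanged. $\square$
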